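# Bicriteria Max-Min Fair Allocation with Subadditive Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to divide $m$ indivisible goods among $n$ agents so that nearly every agent is well off. For additive utilities, Golovin showed how to give a $(1-\frac1k)$ fraction of the agents utility at least $\mathsf{OPT}/k$, where $\mathsf{OPT}$ is the optimal max-min value. We raise this guarantee to $\Omega(\mathsf{OPT}/\log^2 k)$, and extend it to all monotone subadditive utilities given by value and demand oracles. Our algorithm is randomized. Its running time is $n^{O(k)}$ times a polynomial, and is therefore polynomial for each fixed $k$. Known lower bounds show that the dependence on $k$ cannot be made polynomial. The algorithm also competes with an optimum that may ignore $z$ agents, in which case it leaves at most $z+n/k$ agents poor.

**Keywords:** Fair Allocation, Santa Claus Problem, Subadditive Utilities, Bicriteria Approximation, Demand Oracles

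## 1 Introduction

The egalitarian view of fair division judges an allocation by the utility of its least fortunate agent. With indivisible goods, optimizing this quantity is the Max-Min Allocation problem (MMA), also known as the Santa Claus problem.

For additive utilities, Bezáková and Dani [6] proved that ratios below 2 are **NP**-hard to achieve. Bansal and Sviridenko [4] showed that the configuration LP has integrality gap $\Omega(\sqrt n)$, and Asadpour and Saberi [1] matched this up to logarithmic factors. Chakrabarty, Chuzhoy, and Khanna [7] obtained ratio $m^\epsilon$ in polynomial time for fixed $\epsilon>0$, and a polylogarithmic ratio in quasi-polynomial time. Bamas, Morell, and Rohwedder [3] extended these guarantees to submodular utilities. For the arborescence case introduced by Bateni, Charikar, and Guruswami [5], Li [16] recently gave a constant ratio in quasi-polynomial time. Subadditive utilities are harder. Chen, Feng, Hu, Li, and Zhang [8] obtain ratio $O(\sqrt n)$ with demand queries, and show that polynomially many queries cannot do much better.

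All of these ratios for the general problem deteriorate as the market grows. Golovin [14] avoided this by allowing a few agents to be *poor*. For additive utilities and any $k$, his algorithm gives $\lceil(1-\frac1k)n\rceil$ agents utility at least $\mathsf{OPT}/k$, and he showed that his LP supports nothing better. In this paper we ask how much utility must really be given up as the fraction of poor agents shrinks, and whether additivity is needed.

**Summary of Results.** For monotone subadditive utilities with value and demand oracles, we give a randomized algorithm under which
$$\left\lceil\left(1-\tfrac1k\right)n\right\rceil \text{ agents receive utility } \Omega\!\left(\frac{\mathsf{OPT}}{\log^2k}\right).$$
The hidden constant is absolute, so the ratio depends on neither $n$ nor $m$. We know of no earlier published guarantee of this kind whose ratio is subpolynomial in $k$, even for additive utilities. More generally, if the optimum may ignore $z$ agents, we obtain the same ratio with at most $z+n/k$ poor agents (Theorem 1).

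The improvement has two costs. Our constant is large, so the gain over [14] is asymptotic in $k$. Also, our running time contains a factor $n^{O(k)}$, whereas the algorithm of [14] is polynomial for all $k$. Section 2 explains why some superpolynomial dependence on $k$ is necessary.

The algorithm maintains a matching of agents to valuable single goods. It serves one more agent at a time by displacing a small tree of matched agents, drawn from an LP. Such trees, and capacity constraints conditioned on earlier choices, come from [5, 7]. Repeatedly repairing the agents harmed by an augmentation follows [3, 7].

The main difficulty is that the chosen bundles overlap, and a subadditive agent's utility may rest on the few goods that are most heavily requested. Lemma 8 handles this for adaptively chosen bundles, with no loss depending on $m$. Its proof compares independent copies of a random outcome, an idea used for subadditive utilities in [9, 11, 13]. Here the objects compared are discounted optimal dual prices. Our last step combines repeated roundings by coloring the goods at random, following Feige and Huang [12] and Chen et al. [8]. The latter also separate a core of goods from the rest, by a different construction.

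**Organization.** Section 2 records the limits imposed by known hardness results. Section 3 presents the algorithm and its analysis. Two lemmas with standard proofs are proved in Appendix A.

**Notation and Definitions.** The agents form a set $\mathcal A$ of size $n\ge2$, and the goods a set $\mathcal G$ of size $m$. An allocation gives the agents disjoint sets of goods. Unused goods can be handed out arbitrarily at the end. Logarithms are to base 2. For prices $p$ we write $p(S)=\sum_{g\in S}p_g$.

**Definition 1.** *A utility function $u_a:2^{\mathcal G}\to\mathbb N$ with $u_a(\emptyset)=0$ is monotone subadditive if $u_a(S)\le u_a(S\cup S')\le u_a(S)+u_a(S')$ for all $S,S'$. A value query returns $u_a(S)$. A demand query, given nonnegative prices $p$, returns a set maximizing $u_a(S)-p(S)$.*

All utilities in Section 3 are monotone subadditive. "Polynomial" means polynomial in $n$, $m$, and the bit length of the utilities, with each query counted as one operation.

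**Definition 2.** *For $0\le z<n$, $\mathsf{OPT}_z$ is the largest $T$ such that some allocation gives at least $n-z$ agents utility at least $T$. Thus $\mathsf{OPT}=\mathsf{OPT}_0$.*

## 2 Hardness of Bicriteria Allocation

The observations in this section are direct consequences of earlier work.

First, the configuration LP is too weak for our purpose. Take disjoint copies of the gap instance of [4], each having $\Theta(k)$ agents, but fewer than $k$. In any allocation, every copy contains an agent who receives an $O(1/\sqrt k)$ fraction of the LP value. No analysis against that LP can therefore establish a ratio $o(\sqrt k)$.

Second, our guarantee cannot be achieved in time polynomial in $k$. With $k=n+1$ it would give an $O(\log^2 n)$ approximation for MMA with no poor agents. However, Chen et al. [8, Theorem 1.4] show that for every fixed $D$, algorithms making $n^D$ value and demand queries have ratio $\Omega_D(\sqrt{n/\log n})$. This holds on subadditive instances with $m=\Theta(n)$. Even for additive utilities, Azar, Panigrahi, and Vardi [2, Theorem 1] rule out polylogarithmic ratios in randomized polynomial time, assuming the randomized Almost-Exponential Time Hypothesis.

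## 3 Subadditive Max-Min Allocation Via LP Rounding

Fix $k\ge2$ and $z$, and set
$$\ell=\lceil\log k\rceil+7,\qquad d=240\ell,\qquad \theta=384\ell,\qquad V=144\,d\theta,\qquad \alpha=128V.$$
Then $\alpha=O(\log^2k)$ and $2^{-\ell}\le\frac1{128k}$. Let $z'=z+\lfloor n/(4k)\rfloor$.

We work with a guess $T>0$ for $\mathsf{OPT}_z$, and rescale the utilities so that $T=\alpha$. An agent is *poor* if its final utility is below 1. A good $g$ is *big* for $a$ if $u_a(\{g\})\ge1$, and *small* for $a$ otherwise.

For a positive integer $q$, a *$1/q$-sample* of $S$ contains each good of $S$ independently with probability at least $1/q$. We use the following consequence of Talagrand's inequality several times.

**Lemma 1.** *Let $b,j\ge0$, and let $S$ consist of goods that are small for $a$, with $u_a(S)\ge2q(b+j)$. A $1/q$-sample $X$ of $S$ satisfies $\Pr[u_a(X)\le b]\le2^{-j}$.*

### 3.1 Confining the Big Goods

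We begin by serving the agents that have big goods to spare. The others will compete for only $O(n)$ big goods.

**Lemma 2.** *In randomized polynomial time, we can give a big good to every agent outside a set $\mathcal A_0$, and split the unused goods into a core $C$ and an outer set $O$. Here $|C|\le2n$, and every good of $O$ is small for every agent of $\mathcal A_0$.*

*If $T\le\mathsf{OPT}_z$, then with probability at least $31/32$ all but at most $z'$ agents of $\mathcal A_0$ have pairwise disjoint reference bundles, each of one of the following kinds:*

1. *a single big good of $C$;*
2. *a set of small goods of $C$ with utility at least $V$;*
3. *a subset of $O$ with utility at least $8V$.*

*Proof.* Let $N(A)$ be the set of goods that are big for some agent of $A$. Using a minimum cut, find $\mathcal A_0$ maximizing $2|A|-|N(A)|$ over $A\subseteq\mathcal A$, and put $C=N(\mathcal A_0)$. Comparison with the empty set gives $|C|\le2n$.

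Comparison with $\mathcal A_0\cup A$ gives $|N(A)\setminus C|\ge2|A|$ for every $A\subseteq\mathcal A\setminus\mathcal A_0$. By Hall's theorem, each agent outside $\mathcal A_0$ can be assigned a private pair of big goods outside $C$. Split $\mathcal G\setminus C$ into $G_1$ and $G_2$ so that every pair is separated. Each of these agents independently takes a uniformly random good of its pair. Let $O$ consist of the goods outside $C$ that remain.

Now fix an allocation attaining $\mathsf{OPT}_z\ge T$, and an agent of $\mathcal A_0$ whose bundle is worth at least $\alpha$. If the bundle contains a big good, that good is a reference bundle of the first kind. Otherwise its intersection with one of $C,G_1,G_2$ is worth at least $\alpha/3$. The intersection with $C$ gives the second kind.

Of an intersection with $G_i$, a $1/2$-sample survives in $O$. Since $\alpha/3\ge4(8V+\ell)$, Lemma 1 gives the third kind except with probability $2^{-\ell}$. By Markov's inequality, more than $n/(4k)$ agents fail in this way with probability at most $1/32$. □

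The reference bundles appear only in the analysis. In Sections 3.2–3.4, "agent" means an agent of $\mathcal A_0$.

### 3.2 The LP, and Why Its Value Is Large

Between steps of the algorithm, each agent has one of four statuses.

- A *waiting* agent holds nothing.
- A *matched* agent holds one big good, necessarily from $C$.
- A *core* agent holds a set of small goods from $C$.
- An *outer* agent holds nothing yet, but has made a *request* $S_a\subseteq O$.

No good is held by two agents, but requests may overlap. The *excess* $\Delta$ is the number of waiting agents minus $z'$.

**Definition 3.** *A plan $P$ is a rooted tree of distinct agents, whose root is waiting and whose other nodes are matched, together with pairwise disjoint sets $B_a\subseteq C$ for its nodes. It must satisfy three conditions.*

1. *Each node $a$ is a matching node ($B_a$ is one big good), a core node ($B_a$ consists of small goods and $u_a(B_a)\ge V$), or an outer node ($B_a=\emptyset$).*
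2. *The children of $a$ are exactly the matched agents currently holding a good of $B_a$.*
3. *The set $C(P)=\bigcup_aB_a$ has at most $16k$ goods.*

A plan is determined by its root and at most $16k$ agent–good pairs. All plans can therefore be listed in time $n^{O(k)}$ times a polynomial.

Let $\mathcal S_a(\tau)=\{S\subseteq O:u_a(S)\ge\tau\}$. Given a list of plans, $LP(\tau)$ has a variable $y_P\ge0$ for each plan. It also has a variable $x_{PaS}\ge0$ for each outer node $a$ of $P$ and each $S\in\mathcal S_a(\tau)$.

$$
\begin{array}{lll}
\textbf{maximize } \sum_Py_P\\[2pt]
\sum_{P\text{ rooted at }a}y_P\le1 & \forall a & (1)\\[2pt]
\sum_{P:\,g\in C(P)}y_P\le1 & \forall g\in C & (2)\\[2pt]
\sum_Sx_{PaS}=y_P & \forall P,\ \forall\text{ outer nodes }a\text{ of }P & (3)\\[2pt]
\sum_a\sum_{S\ni g}x_{PaS}\le y_P & \forall P,\ \forall g\in O & (4)\\[2pt]
\sum_P\sum_a\sum_{S\ni g}x_{PaS}\le1 & \forall g\in O & (5)
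\end{array}
$$

Constraint (4) ensures that the outer nodes of a plan still fit together fractionally once that plan has been chosen. Write $LP(\tau)^*$ for the optimal value.

**Lemma 3.** *For $\tau\ge1$, we can compute an explicitly listed feasible solution of $LP(\tau)$ with value at least $LP(8\tau)^*-2^{-\ell}$. The time is polynomial in the input size, $\ell$, and the number of plans.*

**Lemma 4.** *Suppose the reference bundles of Lemma 2 exist and $\Delta>n/(4k)$. For the list of all plans, $LP(8V)^*\ge\Delta/2$.*

*Proof.* Draw an arc from $a$ to a matched agent $b$ whenever the reference bundle of $a$ contains the good held by $b$. Every agent has in-degree at most one, and waiting agents have in-degree zero. The sets reachable from the waiting agents are thus disjoint rooted trees.

At most $z'$ of these trees contain an agent with no reference bundle. In each of the others, let $B_a$ be the intersection of $a$'s reference bundle with $C$. These sets are disjoint, so at most $2n/(16k)<\Delta/2$ trees use more than $16k$ core goods.

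At least $\Delta/2$ trees are therefore plans. Set $y_P=1$ for them, and give each outer node its reference bundle. This solution is feasible for $LP(8V)$. □

### 3.3 Placing the Agents

We carry out only a random part of each plan. A core node takes each of its goods with small probability, which limits the harm to earlier core agents. Call a node *exposed* if it and all its ancestors are matching nodes. No coin restrains an exposed node, so we record the harm it causes with *strikes*.

**Algorithm:** PLACE()

1. Make every agent waiting.
2. While $\Delta>n/(4k)$, perform a *round*. Set $\Delta_0:=\Delta$ and erase all strikes. Then repeat the following *step* while $\Delta>\max\{\Delta_0/2,\ n/(4k)\}$.
   - (a) Apply Lemma 3 with $\tau=V$ to the list of all plans. Halt if the value found is below $\Delta/4$.
   - (b) Draw a plan $P$ with probability proportional to $y_P$.
   - (c) For each core node $a$ and each $g\in B_a$, toss an independent coin with heads probability $1/(2d)$.
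   - (d) Visit the root. A visited matching node takes its good and becomes matched. A visited core node takes the goods whose coins show heads and becomes a core agent. A visited outer node becomes an outer agent. Whenever a good is taken from a child, visit that child.
   - (e) One at a time and independently, each visited outer node $a$ draws its request, with $\Pr[S_a=S]=x_{PaS}/y_P$.
   - (f) If a core agent lost a good to an exposed node, give it a strike. On a second strike, *evict* it: it releases its goods, loses its strikes, and becomes waiting.

A good taken in (d) is removed from its previous holder, if there is one. Every matched agent that loses its good is visited, so agents return to waiting only through evictions. An outer agent remains outer and never changes its request.

**Lemma 5.** *A round has at most $\Delta_0$ steps. There are at most $\ell$ rounds and at most $n$ evictions. If the reference bundles exist, at most $z+n/(2k)$ agents are waiting at the end.*

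*Proof.* A matching node has at most one child. Hence the exposed nodes form a path starting at the root, and only its last node can take a good from a core agent. Each step therefore gives at most one strike.

After $t$ steps of a round, $t$ roots have been placed and at most $t/2$ evictions have occurred. Thus $\Delta\le\Delta_0-t/2$, and the round ends within $\Delta_0$ steps.

The first value of $\Delta_0$ is at most $n$, successive values at least halve, and all exceed $n/(4k)$. This gives at most $\ell$ rounds, $2n$ steps, and $n$ evictions.

If the reference bundles exist, Lemmas 3 and 4 give value at least $\Delta/2-2^{-\ell}\ge\Delta/4$ in (a). The algorithm then stops only when $\Delta\le n/(4k)$. □

We say that each good of $C(P)$ is *claimed* when $P$ is drawn, and each good of $S_a$ is claimed when $S_a$ is drawn.

**Lemma 6.** *Condition on a history $h$ that ends at the end of a step, or just after a request is drawn. Let $R$ be the number of later claims on a fixed good $g$. Then*
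$$\mathbb E\big[2^R\,\mathbf 1[R\ge d]\ \big|\ h\big]\le2^{-2\ell}.$$

*Proof.* Consider one step. Define the load of $P$ on $g$ by
$$\lambda_P=\mathbf 1[g\in C(P)]\ \text{ if } g\in C,\qquad \lambda_P=\frac1{y_P}\sum_a\sum_{S\ni g}x_{PaS}\ \text{ if } g\in O.$$
By (4), $\lambda_P\in[0,1]$. By (2), (5), and the test in (a), its expectation given the earlier steps is at most $4/\Delta\le8/\Delta_0$.

Let $N$ count the claims on $g$ in this step. Requests are drawn independently, so
$$\mathbb E[4^N\mid P]\le e^{3\lambda_P}\le1+20\lambda_P.$$
Given the earlier steps, it follows that $\mathbb E[4^N]\le\exp(160/\Delta_0)$. The running product of the quantities $4^N\exp(-160/\Delta_0)$ is therefore a supermartingale.

By Lemma 5, the sum of $160/\Delta_0$ over all steps is always at most $160\ell$. Requests remaining in the current step contribute a further factor of at most $e^3$. Hence
$$\mathbb E[4^R\mid h]\le e^{160\ell+3}\le2^{232\ell},$$
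where we used $\ell\ge8$. The claim follows from $2^R\mathbf 1[R\ge d]\le2^{-d}4^R$ and $d=240\ell$. □

**Lemma 7.** *The expected number of poor core agents at the end of* PLACE() *is at most $4n2^{-\ell}$.*

*Proof.* A *stay* begins when an agent becomes a core agent, and ends with its eviction or with the algorithm. By Lemma 5 there are at most $2n$ stays.

Condition on the history before some step, on its plan, and on the event that the core node $a$ is visited. This event depends only on coins of proper ancestors of $a$. It suffices to show that, with conditional probability at most $2\cdot2^{-\ell}$, the new stay lasts to the end and leaves $a$ poor.

Suppose that in a later step $a$ still holds a good $g$ from this stay, and the plan assigns $g$ to a node $b$ that is not exposed. Let $c$ be the last core node on the path from the root to $b$. Let $g'\in B_c$ be the good held by the next node of that path, or $g'=g$ if $c=b$. We say that the coin of $(c,g')$ *guards* $g$. The good $g$ is taken only if this coin shows heads.

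Within one step, different goods of $a$ have different guards. Indeed, the path from $g'$ to $g$ passes only through matching nodes, and $g$ is the first good on it not held by a matched agent. Thus $(c,g')$ determines $g$.

The guards are identified before the coins are tossed. We may therefore generate them from independent sequences of coins, one sequence for each $g\in B_a$, drawn in advance and independently of $a$'s own coins.

Call $g\in B_a$ *safe* if $a$ takes it and the first $d$ coins of its sequence show tails. Goods are safe independently, each with probability
$$\frac1{2d}\left(1-\frac1{2d}\right)^d\ge\frac1{4d}.$$
Since $V\ge8d(2\ell+\ell)$, Lemma 1 shows that the safe goods are worth more than $2\ell$, except with probability $2^{-\ell}$. By Lemma 6, the probability that some good of $B_a$ is claimed $d$ or more times after this step is at most $16k\cdot2^{-2\ell}\le2^{-\ell}$.

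If neither bad event occurs, then during the stay $a$ loses safe goods only to exposed nodes. If the stay lasts to the end, this happens at most once per round. These losses amount to at most $\ell$ small goods, so $a$ retains utility more than $2\ell-\ell\ge1$. □

### 3.4 Sharing the Outer Goods

Let $Y$ be the final set of outer agents. Their requests can be arbitrarily large, so the union bound of Lemma 7 is unavailable. We show instead that nearly all of $Y$ can be served fractionally.

Let $LP_Y(\tau)$ be the program of Section 3.2 for the list containing, for each $a\in Y$, the tree whose only node is the outer node $a$. Lemma 3 applies to this list as well. The program simplifies to
$$\textbf{maximize }\sum_{a\in Y}\sum_{S\in\mathcal S_a(\tau)}x_{aS}\quad\text{subject to}\quad\sum_Sx_{aS}\le1\ \ \forall a,\qquad\sum_a\sum_{S\ni g}x_{aS}\le1\ \ \forall g,\qquad x\ge0.$$

**Lemma 8.** $\ \mathbb E\big[\,|Y|-LP_Y(8\theta)^*\big]\le n2^{-\ell}$.

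*Proof.* For prices $p\ge0$ on $O$, define
$$c_a(p)=\min\big(\{1\}\cup\{p(S):S\in\mathcal S_a(8\theta)\}\big).$$
By LP duality,
$$|Y|-LP_Y(8\theta)^*=\max_{p\ge0}\Big(\sum_{a\in Y}c_a(p)-p(O)\Big).\tag{6}$$
For each of the finitely many executions of PLACE(), fix a maximizer $p$. Thus $p$ is a random vector depending on the whole execution. For $a\in Y$ and $g\in S_a$, let $R_{ag}$ be the number of claims on $g$ after $a$'s request.

Fix an agent $a$ and a history $h$ ending with its request $S$. Draw $K=2^\ell$ independent continuations of $h$, and use superscripts to distinguish their variables. Define
$$\sigma^i_g=p^i_g\,2^{-R^i_{ag}},\qquad W_i=\{g\in S:\ \sigma^i_g>\sigma^j_g\text{ for all }j\ne i\}.$$
The sets $W_i$ are pairwise disjoint, so $(S\setminus W_i)\cup(S\setminus W_j)=S$ for $i\neq j$. Since $u_a(S)\ge V$, at most one index $i$ has $u_a(S\setminus W_i)<V/2$. By symmetry, this happens for $i=1$ with probability at most $2^{-\ell}$.

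Suppose that $u_a(S\setminus W_1)\ge V/2$. Keep each good of $S\setminus W_1$ independently with probability exactly $1/(4d)$. Since $V/2\ge8d(8\theta+1)$, Lemma 1 puts the resulting set in $\mathcal S_a(8\theta)$ with probability at least $1/2$. Its expected price is $p^1(S\setminus W_1)/(4d)$, so some member of $\mathcal S_a(8\theta)$ costs at most twice that. Consequently
$$\mathbb E[c_a(p)\mid h]\le2^{-\ell}+\frac1{2d}\,\mathbb E\big[p^1(S\setminus W_1)\mid h\big].\tag{7}$$

Every $g\in S\setminus W_1$ has $\sigma_g^1\le\sum_{j\ge2}\sigma^j_g$, and therefore
$$p^1_g\le p^1_g\,\mathbf 1[R^1_{ag}<d]+2^{R^1_{ag}}\,\mathbf 1[R^1_{ag}\ge d]\sum_{j\ge2}\sigma^j_g.$$
Given $h$, the last sum is independent of $R^1_{ag}$. By Lemma 6, the second term has expectation at most $K2^{-2\ell}\,\mathbb E[\sigma^1_g\mid h]\le\mathbb E[\sigma^1_g\mid h]$. Summing the right-hand side over all $g\in S$ and substituting in (7) gives
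$$\mathbb E[c_a(p)\mid h]\le2^{-\ell}+\frac1{2d}\,\mathbb E\Big[\sum_{g\in S_a}p_g\big(\mathbf 1[R_{ag}<d]+2^{-R_{ag}}\big)\ \Big|\ h\Big].$$

Multiply by $\Pr[h]$ and sum over $h$ and $a$, recalling that each agent makes at most one request. In any execution, the agents requesting a fixed good $g$ have distinct values $R_{ag}\in\{0,1,2,\dots\}$. The coefficients of $p_g$ inside the expectation thus add up to at most $d+2\le2d$. We conclude that
$$\mathbb E\Big[\sum_{a\in Y}c_a(p)\Big]\le n2^{-\ell}+\mathbb E[p(O)].$$
Together with (6), this proves the lemma. □

To round $LP_Y$, we use the following theorem of Feige [11]. Let $v_a$ be monotone subadditive functions, and let $x\ge0$ be an explicitly listed solution with total weight at most one on each agent and each good. A randomized polynomial time algorithm finds disjoint sets $A_a$ with
$$\mathbb E\Big[\sum_av_a(A_a)\Big]\ge\frac12\sum_{a,S}x_{aS}\,v_a(S).$$

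**Algorithm:** SHARE()

1. Use Lemma 3 to compute a solution $x$ of $LP_Y(\theta)$. Let $Y'=\{a\in Y:\sum_Sx_{aS}\ge\frac12\}$, and set $w_a:=1$ for $a\in Y'$.
2. For $r=1,\dots,12\ell$, apply Feige's rounding to $x$ restricted to $Y'$, with $v_a=w_a\min\{1,u_a/\theta\}$. Call the resulting sets $A^r_a$. If $u_a(A^r_a)\ge\theta/8$, say that $a$ *wins* trial $r$, and halve $w_a$.
3. Give each good of $O$ an independent uniform color in $\{1,\dots,12\ell\}$. A good of color $r$ goes to the agent whose set $A^r_a$ contains it, if there is one.

**Lemma 9.** *The expected number of poor outer agents after* SHARE() *is at most $5n2^{-\ell}$.*

*Proof.* By Lemmas 3 and 8,
$$\mathbb E\,|Y\setminus Y'|\le2\,\mathbb E\Big[|Y|-\sum_{a,S}x_{aS}\Big]\le2(n+1)2^{-\ell}\le4n2^{-\ell}.$$

Let $w$ be the total weight before a trial. The functions $v_a$ are monotone subadditive, and the rounding has expected welfare at least $w/4$. Agents that do not win contribute at most $w/8$. The winners therefore have expected total weight at least $w/8$, and the expected weight after the trial is at most $15w/16$. Since $(15/16)^{12}<1/2$, the expected final weight is at most $n2^{-\ell}$.

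Now fix the outcomes of all trials. If $a$ wins trial $r$, then $u_a(A^r_a)\ge48\ell$. Lemma 1, with $q=12\ell$ and $b=j=1$, shows that the goods of color $r$ in $A^r_a$ are worth at most 1 with probability at most $1/2$.

The indicators "$g$ has color $r$" are negatively associated [10]. In particular, for decreasing events depending on disjoint sets of these indicators, the probability of their intersection is at most the product of their probabilities. Agent $a\in Y'$ is thus poor with probability at most $2^{-(\text{number of its wins})}$, which is its final weight. Summing over $Y'$ adds at most $n2^{-\ell}$ to the bound. □

### 3.5 The Bicriteria Solution

We may assume that $z+\lfloor n/k\rfloor<n$, since otherwise any allocation will do.

**Algorithm:** SUBADDITIVE-ALLOCATE($k,z$)

1. For each positive guess $T=2^ju_a(\{g\})$, with $a\in\mathcal A$, $g\in\mathcal G$, and $0\le j\le\lceil\log m\rceil$, rescale the utilities. Apply Lemma 2, then run PLACE() and SHARE().
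2. Return the allocation whose $(z+\lfloor n/k\rfloor+1)$-st smallest utility, in the original scale, is largest. If there is no positive guess, return any allocation.

**Theorem 1.** *Let the utilities be monotone subadditive and given by value and demand oracles. Let $k\ge2$ and $0\le z<n$ be integers. With probability at least $1/2$, the above algorithm gives all but at most $z+n/k$ agents utility at least*
$$\frac{\mathsf{OPT}_z}{2\alpha}=\Omega\!\left(\frac{\mathsf{OPT}_z}{\log^2k}\right).$$
*Its running time is $n^{O(k)}$ times a polynomial. In particular, for $z=0$, at least $\lceil(1-\frac1k)n\rceil$ agents then receive $\Omega(\mathsf{OPT}/\log^2k)$.*

*Proof.* Assume $\mathsf{OPT}_z>0$. This number is the utility of some bundle to some agent. It therefore lies between the utility of that bundle's best good and $m$ times that utility. Hence one guess satisfies $\mathsf{OPT}_z/2<T\le\mathsf{OPT}_z$.

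For this guess, the reference bundles exist with probability at least $31/32$. Fix an outcome of Lemma 2 for which they do. Agents outside $\mathcal A_0$ and matched agents hold big goods, so they are not poor. By Lemma 5, at most $z+n/(2k)$ agents are left waiting.

By Lemmas 7 and 9, the expected number of poor core and outer agents is at most $9n2^{-\ell}\le9n/(128k)$. By Markov's inequality, this number is at most $n/(2k)$ with probability at least $3/4$.

Thus, with probability at least $\frac{31}{32}\cdot\frac34>\frac12$, at most $z+n/k$ agents are poor. All others receive at least $T/\alpha$ in the original scale, and the allocation returned is at least as good.

Finally, there are polynomially many guesses. Each requires at most $2n$ steps, each involving an LP over $n^{O(k)}$ plans, followed by one call to SHARE(). □

Running the algorithm $t$ times and keeping the best allocation reduces the failure probability to $2^{-t}$.

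## 4 Conclusions

We have shown that, for every fixed $k$, leaving a $1/k$ fraction of the agents poor permits a randomized polynomial time $O(\log^2k)$ approximation for subadditive utilities with value and demand oracles.

One logarithmic factor comes from the number of claims on a good. The other comes from protecting a bundle against sampling error and strikes. We do not know whether either is necessary, or whether subadditive utilities admit a ratio independent of $k$. It would also be interesting to obtain our guarantee in time $f(k)$ times a polynomial, which the results in Section 2 do not exclude.

## A Sampling and LP Related Proofs

*Proof of Lemma 1.* The argument follows Schechtman [17]. By monotonicity, we may assume that every inclusion probability equals $1/q$. Color $S$ uniformly with $q$ colors. The utilities of the color classes sum to at least $u_a(S)$, and each class is distributed as $X$. Hence
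$$\mathbb E[u_a(X)]\ge u_a(S)/q\ge2b+2j.$$

We use Talagrand's two-point inequality [18, Theorem 3.1.1]. Let $F$ be an event of positive probability in a finite product space. Let $f(X)$ be the minimum, over $X',X''\in F$, of the number of coordinates where $X$ differs from both. Then $\mathbb E[2^{f(X)}]\le\Pr[F]^{-2}$.

Take $F=\{X:u_a(X)\le b\}$, which we may assume has positive probability. Every $X$ is contained in the union of two members of $F$ and $f(X)$ further small goods. Thus $u_a(X)\le2b+f(X)$. Jensen's inequality now gives
$$2j\le\mathbb E[f(X)]\le2\log\frac1{\Pr[F]},$$
as required. □

*Proof of Lemma 3.* We first describe a pricing routine. Given an agent $a$ and prices $p\ge0$ on $O$, it returns a member of $\mathcal S_a(\tau)$ or nothing. If $\mathcal S_a(8\tau)$ is nonempty, it returns a set costing no more than the cheapest member $S^*$ of that family.

Let $c=p(S^*)$. If $c=0$, the set of all zero-price goods suffices. Otherwise, one of the numbers $c'=2^jp_g$, with $g\in O$ and $0\le j\le\lceil\log m\rceil$, lies in $[c,2c]$. For this value, make a demand query with prices $p'=(4\tau/c')p$ on $O$, and prices exceeding $u_a(\mathcal G)$ elsewhere. The answer $D\subseteq O$ satisfies
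$$u_a(D)\ge u_a(S^*)-p'(S^*)\ge4\tau.$$

Add goods of $D$ one at a time until the resulting set $S$ is worth at least $\tau$. These goods are small, so $u_a(S)\le\tau+1\le2\tau$. Optimality of $D$ and subadditivity give
$$p'(S)\le u_a(D)-u_a(D\setminus S)\le u_a(S)\le2\tau.$$
Thus $p(S)\le c'/2\le c$. The routine tries the zero-price set and all positive candidates $c'$, and returns the cheapest set found whose utility is at least $\tau$.

Now consider the dual of $LP(\tau)$. Its number of variables is polynomial in $n$, $m$, and the number of plans. The constraints corresponding to the variables $y_P$ can be checked directly. The constraint corresponding to $x_{PaS}$ has the form
$$\sum_{g\in S}(p_{Pg}+p_g)\ge\beta_{Pa},$$
where $p_{Pg},p_g\ge0$ are the multipliers of (4) and (5), and $\beta_{Pa}$ is that of (3). The pricing routine either finds a violated constraint for $(P,a)$, or certifies all such constraints with $S\in\mathcal S_a(8\tau)$.

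For a trial value $w$, run the ellipsoid method [15] on the dual with the extra constraint that its objective is at most $w$. There are two possible outcomes.

- Some point passes every test. It is then feasible for the dual of $LP(8\tau)$, so $LP(8\tau)^*\le w$.
- The method produces polynomially many constraints that are jointly infeasible. By duality, $LP(\tau)$ restricted to the corresponding columns and the variables $y_P$ has value greater than $w$. This restricted program can be solved explicitly.

Binary search on $w\in[0,n]$, starting from the zero solution, now yields a solution of value at least $LP(8\tau)^*-2^{-\ell}$. □
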